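\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{Pro}{Proposition}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\st}{=^{\mathrm{st}}}
\newcommand{\D}{\mathcal{D}}
\begin{document}

\title{Limits of Tuning the Preemption Probability\\ for AoI in M/G/1/1 Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much can be guaranteed by tuning the preemption probability $\theta$ of a single-source M/G/1/1 status update system whose service time has finite moments of all orders. Each $L^p$ norm of the stationary age of information (AoI) is compared with the best value that any $\theta$ attains for it, in the worst case over arrival rates and service time distributions. We prove that no single $\theta$ serves all orders: the best factor that can be guaranteed simultaneously for the orders $1,\ldots,m$ is $\Theta(m/\ln m)$. If $\theta$ minimizes the $m$th moment, the loss at order $p$ is bounded if and only if $p\le m+1$. The loss at order $m+1$ is below $2$ and tends to $3/2$ as $m$ grows. Tuning for the average peak AoI loses a factor of at most $4/3$ in the average AoI, and conversely. Between the orders one and two, the factor is $\sqrt{27/14}$ in both directions. These last two constants are exact.
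\end{abstract}

\section{Introduction}\label{sec:intro}
A monitor that acts on remote measurements is harmed both by updates that are typically old and by updates that are occasionally very old. The age of information (AoI) \cite{kaul} and the peak AoI (PAoI) \cite{costa} quantify staleness. Their averages describe the first risk, and their higher moments describe the second.

Moltafet, Sadjadpour, Rezki, Codreanu, and Yates \cite{src} studied an M/G/1/1 queue in which an arrival replaces the packet in service with a fixed probability $\theta$. They obtained the moment generating functions (MGFs) of the AoI and PAoI, and showed numerically that tuning $\theta$ can improve the averages considerably. Since the MGF makes every moment available as an objective, one can ask how far this tuning can be pushed. Can one $\theta$ make all the moments nearly as small as possible? If not, which of them are protected when $\theta$ is tuned for one?

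\subsection{Contributions}
We answer both questions in the model of \cite{src}, for service times with finite moments of all orders. The benchmark for each criterion is the best $\theta$ for that criterion.

First, we construct two-point service time distributions for which \emph{every} $\theta$ loses a factor $\Omega(m/\ln m)$ in one of the first $m$ norms of the AoI. We also prove that a loss of $O(m/\ln m)$ is always achievable. On the same examples, one threshold policy keeps all $m$ norms bounded.

Second, we show that tuning protects exactly one moment beyond the one that is optimized. Third, we find the exact worst-case loss between the average AoI and the average PAoI, the two objectives plotted in \cite{src}, and between the first two moments of the AoI.

\subsection{Related work}
The average AoI of the preemptive and non-preemptive M/G/1/1 queues was found in \cite{najm}, and a general formula for the AoI distribution in \cite{inoue}. Probabilistic preemption was analyzed for phase-type service in \cite{dogan}, for general service in \cite{src}, and for several sources with general service in \cite{multi}. Preemption based on the elapsed service time was studied in \cite{champati,akar,elapsed}. Optimality equations over all causal policies, for general age costs and for tail-risk objectives, were developed in \cite{li}. These works evaluate a policy, or optimize it for a given objective. To our knowledge, the loss that a tuned preemption probability suffers under a different objective has not been bounded before.

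The closest ideas come from the theory of restart, because a busy period of our queue is a completion time under Poisson restart. Reuveni \cite{reuveni} derived its transform and used the first-order optimality condition to show that, at an interior mean-optimal rate, its standard deviation equals its mean. Our Lemma~\ref{lem:der} applies that idea to every moment of the AoI. Starkov and Belan \cite{starkov} proved that under mean-optimal \emph{periodic} restart the $k$th moment is at most $k!$ times the $k$th power of the mean. They also showed that the opposite inequality holds for $k=3$ at an interior mean-optimal Poisson rate. Belan \cite{belan} studied the skewness and kurtosis at that rate. Those results describe the completion time when its mean is optimized. Ours concern the AoI, allow any moment as the objective, and give matching upper and lower bounds on the loss.

\section{System Model and Main Results}\label{sec:model}
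Updates arrive as a Poisson process of rate $\lambda\in(0,\infty)$ at a server that has no waiting room. Their service times are iid copies of a random variable $U\ge0$ with $\E U>0$ and finite moments of all orders. This includes the log-normal and gamma distributions considered in \cite{src}. We call $(\lambda,U)$ an \emph{instance}. We write $M_X(s)=\E e^{sX}$ and $\|X\|_p=(\E X^p)^{1/p}$, and $\st$ denotes equality in distribution.

\smallskip
\noindent\textbf{Probabilistically Preemptive Policy \cite{src}:}
An update that finds the server free is served at once. An update that finds it occupied takes the place of the update in service with probability $\theta\in[0,1]$, and is dropped otherwise.

\subsection{AoI, PAoI, and Tuning Loss}
The AoI is the current time minus the generation time of the latest delivered update, and the PAoI is its value just before a delivery. Let $\delta$ and $A$ have their stationary distributions, and put $\Delta=\E\delta$ and $\bar A=\E A$. We consider the criteria
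\[
J_0(\theta)=\bar A,\qquad J_p(\theta)=\|\delta\|_p\quad(p\ge1),\qquad J_p^*=\min_{\theta\in[0,1]}J_p(\theta).
\]
Thus $J_1=\Delta$, and the average PAoI is given the order $0$. Each $J_p$ is continuous in $\theta$, and $\theta_p$ denotes any of its minimizers. For integer $m$, define
\[
\Gamma(m)=\sup_{(\lambda,U)}\ \min_{\theta\in[0,1]}\ \max_{p\in\{1,\ldots,m\}}\frac{J_p(\theta)}{J_p^*},
\qquad
K(m,p)=\sup_{(\lambda,U),\,\theta_m}\frac{J_p(\theta_m)}{J_p^*}.
\]
In $\Gamma(m)$, the designer knows the instance and looks for the best compromise. In $K(m,p)$, the designer optimizes order $m$ and is judged at order $p$. Both quantities are unchanged when time is rescaled. The following three theorems are our main results.

\begin{theorem}\label{th:sim}
There are absolute constants $c_1,c_2>0$ such that, for all $m\ge2$,
\[
c_1\frac{m}{\ln m}\le\Gamma(m)\le c_2\frac{m}{\ln m}.
\]
\end{theorem}

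\begin{theorem}\label{th:one}
Let $m\ge0$ be an integer and let $p\in\{0\}\cup[1,\infty)$. Then $K(m,p)<\infty$ if and only if $p\le m+1$. Moreover, $K(m,m+1)<2$ for every $m$, and
\[
\lim_{m\to\infty}K(m,m+1)=\frac32 .
\]
\end{theorem}

\begin{theorem}\label{th:exact}
The worst-case losses between consecutive low orders are
\[
K(0,1)=K(1,0)=\frac43,\qquad K(1,2)=K(2,1)=\sqrt{\frac{27}{14}}.
\]
\end{theorem}

\begin{corollary}
If $\theta$ minimizes the average AoI, then $\bar A$ and $\E\delta^2$ are within the factors $4/3$ and $27/14$ of their minima over $\theta$, whereas $\E\delta^3$ can exceed its minimum by an arbitrarily large factor. If $\theta$ minimizes the average PAoI, then $\Delta$ is within the factor $4/3$ of its minimum, whereas $\E\delta^2$ can exceed its minimum by an arbitrarily large factor.
\end{corollary}

\begin{rem}
Our lower bounds use two-point distributions, and those on $K$ hold for every minimizer $\theta_m$. They remain valid if $U$ must have a density, as in \cite{src}. Indeed, adding a small independent uniform variable to a bounded $U$ changes each $J_p$ by an amount that is small uniformly in $\theta$. Minimizers of the perturbed criterion therefore accumulate only at minimizers of the original one.
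\end{rem}

\section{Derivation of the Upper Bounds}\label{sec:upper}
Let $w=1/\lambda$ and let $r=\theta\lambda$ be the preemption rate. We use $r$ and $\theta$ interchangeably as the parameter, and write $r_p=\theta_p\lambda$. Put
\[
L(r)=\E e^{-rU},\qquad H(r)=\int_0^\infty e^{-rt}\Pr(U>t)\,dt,\qquad q=1-L(r)=rH(r).
\]
We start from the description in \cite[Lemmas 1 and 2, Propositions 1 and 2]{src}, whose regenerative derivation does not need a density. It involves the following independent variables.
\begin{itemize}
\item The idle period $\tilde\eta$ is exponential with mean $w$.
\item The system time $T$ of a delivered update has the law $e^{-rt}\Pr(U\in dt)/L(r)$.
\item The number $V$ of preemptions between two deliveries satisfies $\Pr(V\ge k)=q^k$.
\item The durations $\bar\eta_1,\bar\eta_2,\ldots$ of preempted services are copies of a variable $\bar\eta$ with density $e^{-rt}\Pr(U>t)/H(r)$. We keep this definition at $r=0$.
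\end{itemize}
The time lost to preemption, the busy period, and the interdeparture time are $S=\sum_{i\le V}\bar\eta_i$, $B=T+S$, and $Y=\tilde\eta+B$. If $Y_e$ is independent of $T$ and has the density $\Pr(Y>t)/\E Y$, then
\begin{equation}\label{eq:src}
\delta\st T+Y_e,\qquad \bar A=\E T+\E Y .
\end{equation}
We abbreviate
\[
\tau=\E T,\quad \kappa=\E\bar\eta,\quad d=\E S,\quad b=\tau+d,\quad y=w+b,\quad g=b\kappa,\quad \pi=\frac{(1-\theta)b}{y}.
\]

\subsection{A Decomposition of the AoI}
The proofs rest on a second representation of $\delta$, which contains a whole interdeparture time.

\begin{lemm}\label{lem:dec}
Let $Z=I\bar\eta$, where $I$ is Bernoulli$(\pi)$ and $I,\bar\eta,Y$ are independent. Then
\begin{equation}\label{eq:dec}
\delta\st Y+Z,\qquad \Delta=y+\frac{(1-\theta)g}{y}=y+\frac{g-wd}{y}.
\end{equation}
In addition,
\begin{gather}
\frac1{L(r)}=1+rb,\qquad d=rg,\qquad g\ge\frac{b\,\E T^2}{b+\tau}\ge\frac{\tau^2}2,\label{eq:basic}\\
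\partial_r\tau=-\Var T,\qquad \partial_rb=b(\tau-\kappa).\label{eq:dr}
\end{gather}
\end{lemm}
\begin{proof}
Let $s\le0$, $u=r-s$, and $\beta=H/L$. We have $M_T=L(u)/L(r)$, $M_{\bar\eta}=H(u)/H(r)$, and $M_S=L(r)/(1-rH(u))$. Since $1-rH(u)=L(u)-sH(u)$, we recover the restart formula of \cite{reuveni} in the form
\begin{equation}\label{eq:MB}
M_B(s)=\frac1{1-s\beta(r-s)} .
\end{equation}
Hence $b=\beta(r)$, $1/L(r)=1+rb$, $\E V=rb$, and $d=rb\kappa=rg$. Equation \eqref{eq:dr} follows from $(\ln L)'=-\tau$ and $(\ln H)'=-\kappa$. Moreover,
\begin{equation}\label{eq:MT}
M_T\,\beta(u)=bM_{\bar\eta},\qquad M_T=\frac{1-uH(u)}{L(r)}=1+rb-(r-s)bM_{\bar\eta}.
\end{equation}
By \eqref{eq:src}, $M_\delta=M_T(M_Y-1)/(sy)$, where $1/M_Y=(1-ws)(1-s\beta(u))$. Using \eqref{eq:MT} and $wr=\theta$,
\[
\frac{M_\delta}{M_Y}=\frac{M_T\,[\,w+(1-ws)\beta(u)\,]}{y}=\frac{w+\theta b+(1-\theta)bM_{\bar\eta}}{y}=M_Z .
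\]
This proves \eqref{eq:dec}, because $\theta g=wd$. Finally, differentiating the last identity in \eqref{eq:MT} twice at $s=0$ gives
$\E T^2=2g-rb\,\E\bar\eta^2\le2g-d\kappa=g(b+\tau)/b$.
\end{proof}

In particular, $y\le J_0\le2y$ and $J_p\ge y$ for every $p$. Next, we collect the norm estimates that we need.

\begin{lemm}\label{lem:norm}
Let $p\ge1$.
\begin{enumerate}
\item[(a)] $T$ and $\bar\eta$ are stochastically nonincreasing in $r$. Also, $\|V\|_p\le p/\ln(1/q)$ and $\|S\|_p\le\|V\|_p\|\bar\eta\|_p$.
\item[(b)] $J_p^p\ge(b/y)\,\E\bar\eta^p$. If $p$ is an integer, then $J_p\ge(p/e)\max\{w,d\}$.
\item[(c)] $J_p\le3p/(rL(r))$ for $r>0$.
\item[(d)] Every instance has a $\theta$ such that $J_p(\theta)\le6e\,pJ_1^*$ for all $p\ge1$.
\end{enumerate}
\end{lemm}
\begin{proof}
Let $\xi$ be exponential with mean one, so that $\|\xi\|_p\le p$.

(a) Increasing $r$ multiplies the laws of $T$ and $\bar\eta$ by a decreasing function. Next, $V\st\lfloor\xi/\ln(1/q)\rfloor$. The bound on $S$ is Minkowski's inequality conditioned on $V$.

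(b) The sum $S+Z$ contains a copy of $\bar\eta$ with probability $1-L(r)(1-\pi)=b/y$, which gives the first claim. We have
\begin{equation}\label{eq:MS}
M_S=\frac1{1-\varphi},\qquad \varphi=rb\,(M_{\bar\eta}-1),
\end{equation}
and the Taylor series of $\varphi$ has nonnegative coefficients and starts with $d\cdot s$. Thus $\E S^p\ge p!\,d^p$. Also, $\E\tilde\eta^p=p!\,w^p$ and $p!\ge(p/e)^p$.

(c) The variable $\bar\eta$ is stochastically smaller than $\xi/r$. Hence $S+Z$ is stochastically smaller than a sum of $V+1$ independent copies of $\xi/r$, which is distributed as $\xi/(rL(r))$. Furthermore, $\Pr(T>t)\le e^{-rt}/L(r)$ and $w\le1/r$. Each of $S+Z$, $T$, and $\tilde\eta$ therefore has norm at most $p/(rL(r))$.

(d) Scale time so that $J_1^*=1$. At $\theta_1$ we have $w,b,\tau\le1$. Take $r=\max\{r_1,1\}\le\lambda$. If $r=r_1$, then $1/(rL(r))=1/r+b\le2$. Otherwise, Jensen's inequality for the system time at $\theta_1$ gives $L(1)=L(r_1)\E e^{-(1-r_1)T}\ge1/(2e)$. Now apply (c).
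\end{proof}

\subsection{Average AoI Versus Average PAoI}
\begin{Pro}\label{pr:peak}
For every instance, $J_1^*\le J_0^*$, $J_1(\theta_0)\le\frac43J_1^*$, and $J_0(\theta_1)\le\frac43J_0^*$.
\end{Pro}
\begin{proof}
Quantities with the subscript $0$ are evaluated at $\theta_0$, and those without a subscript at $\theta_1$. Let $\gamma=\bar A_0-\Delta_0$. By \eqref{eq:src} and \eqref{eq:dec},
\[
y_0\gamma=wb_0+b_0(\tau_0-\kappa_0).
\]
If $\theta_0<1$, the right derivative of the average PAoI at $\theta_0$ is nonnegative, so \eqref{eq:dr} gives $\tau_0\ge\kappa_0$ and $\gamma\ge wb_0/y_0$. If $\theta_0=1$, then $\gamma=\tau_0$. In both cases $\gamma\ge0$, which proves $J_1^*\le J_0^*$. Consequently,
$w+b\le\Delta\le\Delta_0\le\bar A_0\le w+2b_0$. Thus $b_0\ge b/2$, and
\begin{equation}\label{eq:gam}
\gamma\ge\frac{wb}{2y}\qquad\text{if }\theta_0<1 .
\end{equation}
It suffices to prove
\begin{equation}\label{eq:key}
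Q:=y\,(3\bar A-4\Delta)\le3y\gamma .
\end{equation}
Indeed, \eqref{eq:key} gives $\Delta_0=\bar A_0-\gamma\le\bar A-\gamma\le\frac43\Delta$ and $\bar A\le\frac43\Delta+\gamma\le\frac43(\Delta_0+\gamma)=\frac43\bar A_0$.

Scale time so that $\tau=1$, and let $v=\Var T$. Then $b=1+d$, $y=1+d+w$, and
\[
Q=y(3-y)-4(1-\theta_1)g=2+w+d-(w-d)^2-4g .
\]
If $y\ge3$, the first expression gives $Q\le0$. If $y<3$ and $g\ge1$, the second one does. So assume $y<3$ and $g<1$. By \eqref{eq:basic}, $g\ge(1+d)(1+v)/(2+d)$. Therefore,
\begin{equation}\label{eq:Q}
Q\le w+\frac{d^2}{2+d}-(w-d)^2-\frac{4(1+d)v}{2+d}\le\frac{(2+3d)w}{2+d}-\frac{4(1+d)v}{2+d},
\end{equation}
where we used $d^2-(w-d)^2\le2wd$. Since $(2+3d)/(2+d)\le b$, we have $Q\le wb$. With \eqref{eq:gam}, this proves \eqref{eq:key} when $\theta_0<1$.

Now let $\theta_0=1$. We bound $v$ from below by the Hammersley--Chapman--Robbins argument. The law of the system time at $\theta_0$ has the density
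\[
h(t)=e^{-(\lambda-r)t}L(r)/L(\lambda)\le L(r)/L(\lambda)
\]
with respect to its law at $\theta_1$. Hence $\tau_0\le1$ and, by the Cauchy--Schwarz inequality,
\[
(1-\tau_0)^2=\operatorname{Cov}(T,h(T))^2\le v\Big(\frac{L(r)}{L(\lambda)}-1\Big)=v\,\frac{\lambda b_0-rb}{1+rb}\le v\,\frac{2+d}{w(1+d)} .
\]
The last step uses $b_0\le\bar A_0-w\le\bar A-w=2+d$ and $rb\ge r\ge rg=d$. Substitute this bound on $v$ into \eqref{eq:Q}. Because $4(1+d)^2\ge(2+3d)(2+d)$, we obtain
\[
Q\le\frac{(2+3d)w}{2+d}\big(1-(1-\tau_0)^2\big)\le2\tau_0wb\le\frac{\gamma y^2}{2}\le3y\gamma .\qedhere
\]
\end{proof}

\subsection{One Moment Beyond the Optimized One}
The next lemma shows that the derivative of the $m$th moment contains the $(m+1)$th moment.

\begin{lemm}\label{lem:der}
For every integer $m\ge1$ and every $\theta\in[0,1]$,
\begin{equation}\label{eq:der}
(m+1)\big(\E\delta^{m+1}+\partial_r\E\delta^m\big)=\sum_{j=0}^m\binom{m+1}{j}\E\delta^j\big(\E\tilde\eta^{m+1-j}+\E B^{m+1-j}\big)+(m+1)\big(\E Z\,\E\delta^m-R_m\big),
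\end{equation}
where $R_m\ge0$ and $\pi R_m\le w\,\E\delta^m$.
\end{lemm}
\begin{proof}
Regard the MGFs as formal power series in $s$. Their coefficients are smooth functions of $r\in[0,\lambda]$, since $U$ has finite moments. With $\lambda$ fixed, the operator $\D=\partial_r+\partial_s$ satisfies the product rule and annihilates functions of $r-s$. By \eqref{eq:MB} and the formulas for $M_{\tilde\eta}$ and $M_{\bar\eta}$,
\[
\D M_B=M_B\frac{M_B-1}{s},\qquad \D M_{\tilde\eta}=M_{\tilde\eta}\frac{M_{\tilde\eta}-1}{s},\qquad \D M_{\bar\eta}=\kappa M_{\bar\eta}.
\]
By \eqref{eq:dr}, $\partial_r\pi=-wb/y+\pi w(\tau-\kappa)/y$. Since $b\kappa=y\pi\kappa+wd$, it follows that
$\partial_r\pi+\pi\kappa=\pi^2\kappa-(1-\pi)wb/y$. Applying $\D$ to $M_Z=1+\pi(M_{\bar\eta}-1)$ thus gives
\[
\D M_Z=\pi\kappa M_Z-(1-\pi)\frac{wb}{y}(M_{\bar\eta}-1).
\]
As $M_\delta=M_{\tilde\eta}M_BM_Z$ and $\E Z=\pi\kappa$,
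\[
\D M_\delta=M_\delta\Big(\frac{M_{\tilde\eta}+M_B-2}{s}+\E Z\Big)-(1-\pi)\frac{wb}{y}M_Y(M_{\bar\eta}-1).
\]
Comparing the coefficients of $s^m$ yields \eqref{eq:der} with
$R_m=(1-\pi)(wb/y)\big(\E(Y+\bar\eta)^m-\E Y^m\big)$.
The bound on $R_m$ follows from $\pi\,\E(Y+\bar\eta)^m\le\E\delta^m$.
\end{proof}

\begin{Pro}\label{pr:next}
For every instance and every integer $m\ge1$,
\begin{align}
J_{m+1}(\theta_m)&\le\Big(\frac{2^{m+1}-2}{m}\Big)^{1/(m+1)}J_m^*,\label{eq:two}\\
J_{m+1}(\theta_m)&\le10^{1/(m+1)}\Big(1+\tfrac12(m+1)^{3/m}\Big)J_m^*.\label{eq:asy}
\end{align}
\end{Pro}
\begin{proof}
All variables are taken at $\theta_m$, and $N=J_m^*$.

Suppose first that $\theta_m=1$, so that $\delta\st Y$. The event $\{Y>t+u\}$ implies that no update both arrives and completes service in $[0,t]$, and that none does so in $(t,t+u]$. Under full preemption these two events are independent, and
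$\Pr(Y>t+u)\le\Pr(Y>t)\Pr(Y>u)$. Multiplying by $mt^{m-1}$ and integrating over $t,u\ge0$ gives
\[
\E\delta^{m+1}\le(m+1)\,\E\delta\,\E\delta^m\le(m+1)N^{m+1}.
\]
Both claims follow, since $m(m+1)\le2^{m+1}-2$ and $(m+1)^{1/(m+1)}\le3/2$.

Now suppose that $\theta_m<1$, so that $\partial_r\E\delta^m\ge0$. In \eqref{eq:der}, use $\E\tilde\eta^k+\E B^k\le\E Y^k$ for $k\ge1$, and bound the term $j=0$ by $\E\delta^{m+1}$. This gives
\begin{equation}\label{eq:foc}
m\,\E\delta^{m+1}\le\sum_{j=1}^m\binom{m+1}{j}\E\delta^j\,\E Y^{m+1-j}+(m+1)\E Z\,\E\delta^m .
\end{equation}
The last term and the term $j=m$ add up to $(m+1)\Delta\,\E\delta^m$. Since $\|Y\|_k\le\|\delta\|_k\le N$ for $k\le m$, the right side is at most $(2^{m+1}-2)N^{m+1}$. This proves \eqref{eq:two}.

To prove \eqref{eq:asy}, let $Y'$ be an independent copy of $Y$. For $x,z\ge0$,
\[
(x+z)^{m+1}-x^{m+1}-z^{m+1}\le(m+1)\min\{x,z\}(x+z)^m\le(m+1)\big[2N(x+z)^m+2N^{1-m}x^mz^m\big],
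\]
as one sees by separating the cases $\min\{x,z\}\le2N$ and $\min\{x,z\}>2N$. Taking $x=\delta$ and $z=Y'$, we obtain from \eqref{eq:foc}
\begin{equation}\label{eq:ten}
\E\delta^{m+1}\le\frac{m+1}{m}\big[2N\,\E(\delta+Y')^m+3N^{m+1}\big]\le10N\,\E(\delta+Y')^m .
\end{equation}
Since $2(Y+Z+Y')=(Y+Z)+(Y'+Z)+(Y+Y')$, we have
\begin{equation}\label{eq:mink}
\|\delta+Y'\|_m\le N+\tfrac12\|Y+Y'\|_m .
\end{equation}
It remains to show that $\E(Y+Y')^m\le(m+1)^3N^m$. With $Y_e$ independent of $Y$,
\begin{equation}\label{eq:eq}
\E(Y+Y_e)^m=\frac{\E(Y+Y')^{m+1}-\E Y^{m+1}}{(m+1)y}\ge\frac{\E(Y+Y')^{m+1}}{2(m+1)y}\ge\frac{\E(Y+Y')^m}{m+1}.
\end{equation}
By \eqref{eq:src}, the MGF of $Y+Y_e$ is $M_\delta M_{\tilde\eta}M_S$. Write $\preceq$ for the coefficientwise order of power series. We have $M_{\tilde\eta}^2=\partial_s(sM_{\tilde\eta})$ and, by \eqref{eq:MS},
\[
M_S^2=M_S+\varphi M_S^2\preceq M_S+s\varphi'M_S^2=\partial_s(sM_S).
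\]
Hence $PM_X^2\preceq\partial_s(sPM_X)$ for $X\in\{\tilde\eta,S\}$ and every series $P$ with nonnegative coefficients. In other words, doubling the factor $M_X$ multiplies the coefficient of $s^m$ by at most $m+1$. By \eqref{eq:dec}, $M_\delta=M_{\tilde\eta}M_SM_TM_Z$, so two applications give $\E(Y+Y_e)^m\le(m+1)^2N^m$. Combining this with \eqref{eq:ten}--\eqref{eq:eq} proves \eqref{eq:asy}.
\end{proof}

Since $J_m^*\le J_{m+1}^*$, Propositions~\ref{pr:peak} and~\ref{pr:next} give $K(m,m+1)<2$ and $\limsup_mK(m,m+1)\le3/2$. For $m\ge1$ and $1\le p\le m+1$, Lemma~\ref{lem:norm}(d) gives
\[
J_p(\theta_m)\le2J_m^*\le12e\,mJ_1^*\le12e\,mJ_p^*.
\]
Similarly, $J_0(\theta_m)\le2J_m^*\le12e\,mJ_0^*$. This proves the upper bounds of Theorem~\ref{th:one}.

For Theorem~\ref{th:exact}, let $\mu=\E Y_e=\E Y^2/(2y)\ge y/2\ge\tau/2$. The inequality $\E Y\,\E Y^3\ge(\E Y^2)^2$ gives $\Var Y_e\ge\mu^2/3$, and $\Delta=\tau+\mu\le3\mu$. Hence $\Var\delta\ge\Delta^2/27$, that is, $J_1^2\le\frac{27}{28}J_2^2$ for every $\theta$. By \eqref{eq:two}, $J_2(\theta_1)^2\le2(J_1^*)^2$. Therefore,
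\[
J_2(\theta_1)^2\le\tfrac{27}{14}(J_2^*)^2,\qquad J_1(\theta_2)^2\le\tfrac{27}{28}(J_2^*)^2\le\tfrac{27}{14}(J_1^*)^2 .
\]
Together with Proposition~\ref{pr:peak}, this proves the upper bounds of Theorem~\ref{th:exact}.

\subsection{One Probability for the First $m$ Moments}
\begin{Pro}\label{pr:simup}
$\Gamma(m)=O(m/\ln m)$.
\end{Pro}
\begin{proof}
Lemma~\ref{lem:norm}(d) gives $\Gamma(m)\le6em$, so we may assume that $m$ exceeds an absolute constant. Scale time so that $J_1^*=1$. If $J_p^*\ge p(\ln m)/m$ for all $p\in\{1,\ldots,m\}$, the probability in Lemma~\ref{lem:norm}(d) loses at most $6em/\ln m$.

Otherwise, some integer $n\le m$ satisfies $J_n^*<n(\ln m)/m$. By Lemma~\ref{lem:norm}(b),
\begin{equation}\label{eq:small}
\max\{w,d\}\le\frac{e\ln m}{m}\le\frac14\quad\text{and}\quad b\le\ln m\qquad\text{at }\theta_n .
\end{equation}
For every $\theta$, Proposition~\ref{pr:peak} gives $y\ge J_0^*/2\ge1/2$. Hence $b\ge1/4$ and $b/y\ge1/2$. Also, either $d\ge1/8$ or $\tau\ge1/8$. By Lemma~\ref{lem:norm}(b) and \eqref{eq:basic}, we conclude that
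\begin{equation}\label{eq:all}
\|\bar\eta\|_p\le2J_p(\theta),\qquad d\ge\frac{\min\{r,1\}}{128}\qquad\text{for every }\theta .
\end{equation}
We choose the preemption rate $\rho=m^{-1/4}$, which is at most $\lambda$. By \eqref{eq:small} and \eqref{eq:all}, $r_n<\rho$. At the rate $\rho$ we therefore have
\[
q=\rho H(\rho)\le\rho H(r_n)\le\rho\ln m\le m^{-1/5}\le\tfrac12 .
\]
Fix $p\in\{1,\ldots,m\}$. If $r_p\le\rho$, then $T$ and $\bar\eta$ are stochastically smaller at $\rho$ than at $r_p$. By \eqref{eq:dec}, \eqref{eq:all}, and Lemma~\ref{lem:norm}(a), at the rate $\rho$,
\[
J_p\le\|\tilde\eta\|_p+\|T\|_p+(1+\|V\|_p)\|\bar\eta\|_p\le\Big(4+\frac{10m}{\ln m}\Big)J_p^*.
\]
If $r_p>\rho$, then \eqref{eq:all} and Lemma~\ref{lem:norm}(b) give $J_p^*\ge p\rho/(128e)$, while Lemma~\ref{lem:norm}(c) gives $J_p\le6p/\rho$ at the rate $\rho$. The ratio is at most $768e\sqrt m=O(m/\ln m)$.
\end{proof}

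\section{Extremal Examples}\label{sec:lower}
In this section, three families of two-point distributions show that the preceding bounds cannot be improved in the senses stated in the theorems. Let $X$ be uniform on $[0,1]$ and let $W=1+X$. The variable $W$ is the limiting AoI for unit service times, no preemption, and $\lambda\to\infty$. Since the density of $Y_e$ is at most $1/y$, \eqref{eq:src} shows that
\begin{equation}\label{eq:unif}
T\ge1\text{ a.s.}\quad\Longrightarrow\quad\delta\text{ is stochastically at least }1+yX .
\end{equation}

\subsection{No Probability Serves All Moments}
\begin{Pro}\label{pr:simlow}
Let $n\ge2$, $m=2n+2$, $\lambda=n$, $\ell=n^4$, and $\epsilon=\ell^{-(n+1)}$. Let $U=\ell$ with probability $\epsilon$, and $U=1$ otherwise. For all sufficiently large $n$ and every $\theta\in[0,1]$,
\[
\max\Big\{\frac{J_n(\theta)}{J_n^*},\frac{J_m(\theta)}{J_m^*}\Big\}\ge\frac{n}{160\ln n}.
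\]
\end{Pro}
\begin{proof}
We have $\E U^{n+1}\le2$. At $\theta=0$, therefore, $\|\tilde\eta\|_n\le1$, $\|T\|_n\le2$, and $\E Z^n\le\E U^{n+1}/((n+1)\E U)\le1$. Hence $J_1^*\le J_n^*\le4$, and Lemma~\ref{lem:norm}(d) gives $J_m^*\le24em$.

If $r\le1/\ell$, then $\Pr(T=\ell)\ge\epsilon/e$, so
\[
J_m\ge\ell\,(\epsilon/e)^{1/m}\ge n^2/2 .
\]
Thus $J_m/J_m^*\ge n^2/(48em)$, which exceeds the claimed bound for large $n$.

If $r>1/\ell$, consider the first $k$ intervals of length $1/2$ after the start of a busy period. Each contains a point of the rate-$r$ preemption process, independently, with probability $1-e^{-r/2}\ge1/(2\ell+1)\ge n^{-6}$. If all of them do, then $B\ge k/2$, because a service needs one uninterrupted time unit. With $k=\lceil n/(6\ln n)\rceil$,
\[
J_n\ge\|B\|_n\ge\frac k2\,n^{-6k/n}\ge\frac{n^{1-6/n}}{12e\ln n}\ge\frac{n}{40\ln n}
\]
for large $n$. Dividing by $J_n^*\le4$ completes the proof.
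\end{proof}

Since $\Gamma$ is nondecreasing and at least $1$, Propositions~\ref{pr:simup} and~\ref{pr:simlow} prove Theorem~\ref{th:sim}.

\begin{rem}
The two cases above also show that $J_m^*=\Omega(m/\ln m)$ on this instance. In contrast, consider the threshold policy \cite{akar} that preempts exactly when the elapsed service time exceeds $1$. Its interdeparture time is stochastically at most $\tilde\eta+1+\sum_{i\le V}(1+\tilde\eta_i)$, where $\Pr(V\ge k)=\epsilon^k$ and the $\tilde\eta_i$ are copies of $\tilde\eta$. Here $\|\tilde\eta\|_{m+1}\le4$ and $\|V\|_{m+1}\le1$, so $\|Y\|_{m+1}\le10$. The system still regenerates at deliveries, so \eqref{eq:src} holds, with $\|T\|_m\le10$ and $\E Y_e^m\le10^{m+1}/(m+1)$. Thus $\|\delta\|_p\le21$ for all $p\le m$. Leaving the class of policies of \cite{src} can therefore improve even its best $m$th norm by a factor $\Omega(m/\ln m)$.
\end{rem}

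\subsection{Tuning Protects No Further Moment}
\begin{Pro}\label{pr:rare}
Fix an integer $m\ge0$. Let $\lambda=1/\epsilon$. Let $U=\ell:=\epsilon^{-2}$ with probability $\epsilon$, and $U=1$ otherwise. As $\epsilon\to0$, for any choice of minimizers,
$J_p(\theta_m)/J_p^*\to\infty$ for every $p>m+1$. If $m\ge1$, then also
\begin{equation}\label{eq:32}
\liminf_{\epsilon\to0}\Big(\frac{J_{m+1}(\theta_m)}{J_{m+1}^*}\Big)^{m+1}\ge\frac{(3/2)^{m+1}-1}{m+1}.
\end{equation}
\end{Pro}
\begin{proof}
First take $r=1/\ln(1/\epsilon)$. Then $q\to0$, $\pi\to1$, $\ell^ke^{-r\ell}\to0$, and $\epsilon/r^{k+1}\to0$ for every $k$. Hence $T\to1$, $\bar\eta\to X$, $\tilde\eta\to0$, and $S\to0$ in distribution and with all moments. By \eqref{eq:dec},
\begin{equation}\label{eq:bench}
J_0^*\le2+o(1),\qquad J_p^*\le\|W\|_p+o(1)\quad(p\ge1).
\end{equation}

From now on, all variables are taken at $\theta_m$. Since $1\le T\le Y$, comparing \eqref{eq:bench} with \eqref{eq:unif}, or with $J_0\ge1+y$ when $m=0$, gives $y\to1$. Thus $T$ and $Y$ tend to $1$ in $L^1$, and \eqref{eq:src} shows that $\delta\to W$ in distribution. At $\theta=0$ we would have $y\ge\epsilon\ell\to\infty$, so $\theta_m>0$. Also, $b\ge(e^r-1)/r\ge1+r/2$, so $r\to0$ and $\pi\to1$. In particular, $\theta_m$ is an interior minimizer. We claim that
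\begin{equation}\label{eq:jump}
\liminf_{\epsilon\to0}\E\delta^{m+1}>\E W^{m+1}.
\end{equation}

For $m=0$, we have $b\ge H(r)\ge\epsilon\ell/(1+r\ell)$, so $1+r\ell\ge1/(2\epsilon)$ eventually. Hence $\Var T\le\ell^2e^{-r\ell}/L(r)\to0$. By \eqref{eq:dr}, the condition $\partial_r\bar A=0$ reads $\kappa=\tau-\Var T/b$. Thus $\Delta=y+\pi\kappa\to2>\E W$.

For $m\ge1$, apply \eqref{eq:der} with $\partial_r\E\delta^m=0$. We have $R_m\le w\E\delta^m/\pi\to0$ and $B\ge1$. By \eqref{eq:unif}, $\E\delta^j\ge\E W^j$ and $\E Z=\Delta-y\ge1/2-o(1)$. Therefore,
\begin{equation}\label{eq:low}
(m+1)\liminf_{\epsilon\to0}\E\delta^{m+1}\ge\E(1+W)^{m+1}-\E W^{m+1}+\frac{m+1}{2}\E W^m .
\end{equation}
The right side exceeds $(m+1)\E W^{m+1}$ if and only if
\[
\frac{3^{m+2}-2^{m+2}}{m+2}+\frac{2^{m+1}-1}{2}>2^{m+2}-1 .
\]
This follows from $3^{m+2}\ge(3m+10)2^m$, which holds for all $m\ge1$ by induction. So \eqref{eq:jump} is proved. Since $1+W\ge\frac32W$, \eqref{eq:bench} and \eqref{eq:low} also give \eqref{eq:32}.

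Finally, suppose that $J_p(\theta_m)$ stayed bounded along a subsequence for some $p>m+1$. Then $\delta^{m+1}$ would be uniformly integrable, and $\E\delta^{m+1}\to\E W^{m+1}$ along that subsequence. This contradicts \eqref{eq:jump}. Hence $J_p(\theta_m)\to\infty$, while $J_p^*$ is bounded by \eqref{eq:bench}.
\end{proof}

The $(m+1)$th root of the right side of \eqref{eq:32} tends to $3/2$. This completes the proof of Theorem~\ref{th:one}.

\subsection{The Constants $4/3$ and $\sqrt{27/14}$ Are Exact}
\begin{Pro}\label{pr:twopt}
Fix $c>0$ and $m\in\{0,1,2\}$, and define the vectors
\[
\mathbf{a}=(a_0,a_1,a_2)=\big(2,\tfrac32,\sqrt{7/3}\big),\qquad \mathbf{c}=(c_0',c_1',c_2')=\big(c,c,c\sqrt2\big).
\]
Let $U=0$ with probability $1/(c\lambda)$, and $U=1$ otherwise. As $\lambda\to\infty$, the vector $(J_0,J_1,J_2)$ tends to $\mathbf a$ at $\theta=0$ and to $\mathbf c$ at $\theta=1$. At $\theta_m$, it tends to $\mathbf a$ if $a_m<c_m'$, and to $\mathbf c$ if $a_m>c_m'$.
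\end{Pro}
\begin{proof}
Consider any choice of $\theta$ for which $y$ stays bounded. This includes $\theta=0$, $\theta=1$, and hence $\theta_m$. Pass to a subsequence along which $r\to r_\infty\in[0,\infty]$ and $\theta\to\theta_\infty$.

If $r_\infty<\infty$, then $T\to1$, and $\delta$ converges with its moments to the AoI for unit service, $w=0$, and preemption rate $r_\infty$. The limit of $y$ is $1$ if $r_\infty=0$, and is $(e^{r_\infty}-1)/r_\infty>1$ otherwise. By \eqref{eq:src} and \eqref{eq:unif}, the limiting vector equals $\mathbf a$ in the first case and is strictly larger in every coordinate in the second.

If $r_\infty=\infty$, then $rL(r)=\theta/c+o(1)$, while $1/(rL(r))=1/r+b$ is bounded. Hence $\theta_\infty>0$, and $r$ grows linearly in $\lambda$. It follows that $\tau\le c\lambda e^{-r}\to0$ and that $\beta(r-s)\to c/\theta_\infty$ uniformly for bounded complex $s$. Also, $\tilde\eta$ and $\bar\eta$ tend to $0$ with all moments. By \eqref{eq:dec} and \eqref{eq:MB}, $\delta$ converges with its moments to an exponential variable of mean $c/\theta_\infty$. The limiting vector is $\mathbf c/\theta_\infty$.

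Since $J_m(\theta_m)\le\min\{J_m(0),J_m(1)\}$, the claims follow.
\end{proof}

It remains to let $c$ approach a tie from the appropriate side:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
$(m,p)$ & choice of $c$ & limit at $\theta_m$ & lower bound on $K(m,p)$\\\hline
$(0,1)$ & $c\uparrow2$ & $\mathbf c$ & $2/(3/2)=4/3$\\
$(1,0)$ & $c\downarrow3/2$ & $\mathbf a$ & $2/(3/2)=4/3$\\
$(1,2)$ & $c\uparrow3/2$ & $\mathbf c$ & $(3/2)\sqrt2/\sqrt{7/3}=\sqrt{27/14}$\\
$(2,1)$ & $c\downarrow\sqrt{7/6}$ & $\mathbf a$ & $(3/2)/\sqrt{7/6}=\sqrt{27/14}$
\end{tabular}
\end{center}
These values match the upper bounds of Section~\ref{sec:upper}, which proves Theorem~\ref{th:exact}.

\section{Conclusions}
We determined the limits of tuning the preemption probability in a single-source M/G/1/1 queue with finite service time moments. Optimizing the $m$th moment of the AoI protects the norms up to order $m+1$ and none beyond. The average AoI and PAoI are interchangeable as objectives up to an exact factor of $4/3$. For the first $m$ norms together, the best choice of the probability loses a worst-case factor of $\Theta(m/\ln m)$. The leading constant in this order, and the exact value of $K(m,m+1)$ for each $m\ge2$, remain open.

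\end{document}
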